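# The Round Complexity of Learning Linear Separators under Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much adaptivity is needed to learn a homogeneous linear separator in $\mathbb R^d$ under the Gaussian distribution with Massart noise of rate $\eta$. For $\eta$ bounded away from $1/2$ and $d$ large, the cost of reaching excess error $\epsilon$ with $r$ rounds of statistical queries is
$$d^{\,\Theta(\eta\,\epsilon^{-1/r})},$$
up to a factor $\mathrm{poly}(d/\epsilon)$. The constants in the exponent do not depend on $r$, $\eta$ or $\epsilon$. The upper bound is attained by an algorithm with the same running time. The lower bound is unconditional and allows arbitrary output classifiers.

For inverse polynomial $\epsilon$, it follows that polynomial cost requires $\Theta(\log(1/\epsilon)/\log(1/\eta))$ rounds, whereas one round is enough under random classification noise. The same trade-off holds for locally private protocols, even when users may speak in every round. For each fixed $r$, it gives an exponential separation between $r$ and $r+1$ rounds for learning Gaussian halfspaces.

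## 1 Introduction

**Overview** Many learning algorithms access their data in rounds. They compute a batch of averages, inspect the results, and then decide which averages to compute next. When the examples are held by many users, each round is another exchange with those users, so the number of rounds is an important resource. We study this resource for learning linear separators under Massart noise, where the label of each point $x$ is flipped with an unknown probability $\eta(x)\le\eta$ [19]. We give matching upper and lower bounds for every number of rounds.

**Motivation** Under the Gaussian distribution and random classification noise, one round is enough, because the average of $yx$ points along the target [20]. Awasthi, Balcan, Haghtalab and Urner [1] showed that Massart noise defeats both this average and a single hinge loss minimization. For small constant $\eta$, they gave a polynomial time algorithm that passes through $O(\log(1/\epsilon))$ shrinking bands around its current hypothesis. Later algorithms tolerate every $\eta<1/2$ [2, 12, 22, 23]. All of them are iterative.

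The failure of two particular methods does not show that iteration is necessary. A learner could request polynomially many statistics at once and combine them in any way. It might also hope to square its error in each round, as Newton's method does. Dagan and Feldman [6] proved that one round is insufficient for distribution-free learning of large-margin separators, and raised the trade-off between rounds and queries as a direction for further work. For Massart noise under the Gaussian distribution, we know of no earlier result that excludes even a one-round learner of polynomial cost.

**Our Results** We work in the statistical query (SQ) model [17]. The cost of an algorithm is the larger of its number of queries and its inverse tolerance. Our results say that a round of cost $d^{\Theta(m)}$ can multiply the angle to the target by $\Theta(\eta/m)$, and that no algorithm makes faster progress.

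Theorem 1 gives an $r$-round algorithm with cost and running time $d^{O(1+\eta\epsilon^{-1/r})}\mathrm{poly}(1/\epsilon)$, for $\eta$ bounded away from $1/2$. Theorem 2 gives the matching lower bound. At constant noise, the optimal exponent of $d$ is therefore of order $1/\epsilon$ for one round, $1/\sqrt\epsilon$ for two rounds, and so on. It becomes constant only after $\Omega(\log(1/\epsilon))$ rounds. In particular, the logarithmic number of stages in margin-based algorithms cannot be avoided by any SQ algorithm of cost $\mathrm{poly}(d)$.

The lower bound comes from a noise pattern that reveals the target one component at a time. The main difficulty is to hide all components with the same pointwise noise budget. Dividing the budget among them would lose a factor $r$ in the exponent.

Theorem 3 extends the trade-off to local differential privacy and to protocols with short messages. For every fixed $r$, we obtain parameters for which $r+1$ rounds need $\mathrm{poly}(d)$ users and $r$ rounds need $e^{\Omega(d)}$.

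**Related Work** Kasiviswanathan et al. [16] related local privacy to statistical queries and separated one round from two using masked parities. Smith, Thakurta and Upadhyay [21] asked whether interaction is needed for standard learning tasks. Daniely and Feldman [7] and Dagan and Feldman [6] proved one-round lower bounds for halfspaces with an unknown marginal. Joseph, Mao and Roth [15] separated $r$ from $r+1$ rounds of sequentially interactive private protocols using pointer chasing. In our problem the marginal is a known Gaussian, and the noise alone creates the need for interaction.

Diakonikolas et al. [8] proved SQ lower bounds for Gaussian Massart halfspaces that are very biased or have $\eta=1/2$. Those problems are hard with any number of rounds, while ours is solvable in polynomial time. Our lower bound uses the correlation method of [14], the moment matching idea of [10], and duality to construct noise, as in [8, 9].

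Our algorithm uses margin-based localization [3, 4], in the Gaussian form of [11], and the observation from [1] that localization preserves the Massart condition. Statistical queries on a filtered distribution appear in [5]. Squared polynomials were used to refute incorrect halfspaces in [8, 13]. The additional step needed here is to extract accuracy $O(\eta/m)$ from the moments of degree $m$.

## 2 Preliminaries

Let $\gamma$ denote the standard Gaussian measure, or its density, in any dimension. Throughout, $d\ge2$ and $0<\epsilon<1$. A distribution $D$ on $\mathbb R^d\times\{-1,1\}$ with marginal $\gamma$ is determined by $g(x)=\mathbb E[y\mid x]$. Put $\beta=1-2\eta$ and $a=1-\eta$. We call $D$ *$\eta$-Massart with target $w^*$*, for a unit vector $w^*$, if $g(x)\,\mathrm{sign}(w^*\cdot x)\ge\beta$ almost everywhere. Equivalently,
$$|g(x)-a\,\mathrm{sign}(w^*\cdot x)|\le\eta. \tag{1}$$

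The excess error of a classifier $f$ is $\Pr[f(x)\ne y]-\Pr[\mathrm{sign}(w^*\cdot x)\ne y]$. It lies between $\beta$ and $1$ times the probability that $f$ disagrees with the target. Two homogeneous halfspaces at angle $\theta$ disagree with probability $\theta/\pi$.

A *statistical query* of tolerance $\tau$ is a function $\varphi:\mathbb R^d\times\{-1,1\}\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_D\varphi$. An *$r$-round algorithm* submits $r$ batches of queries, each of which may depend on its random coins and on the answers to earlier batches. If it makes at most $N$ queries in total, its *cost* is $\max(N,1/\tau)$. It *learns to excess error $\epsilon$* if it outputs such a classifier with probability at least $2/3$, for every $\eta$-Massart distribution and every valid oracle.

If a unit vector $w$ makes an acute angle with $w^*$, then $w^*$ is a positive multiple of $w+t$ for a unique $t\perp w$. We write $e(w)=\|t\|$, which is the tangent of that angle. If $\|\hat t-t\|\le1/2$, then
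$$e\!\left(\frac{w+\hat t}{\|w+\hat t\|}\right)\le2\|\hat t-t\|. \tag{2}$$
Indeed, $\|w+t\|\ge1$, so the angle between $w+\hat t$ and $w+t$ is acute and has sine at most $\|\hat t-t\|$.

Let $h_j$ be the orthonormal Hermite polynomials, and let $H_J(x)=\prod_i h_{J_i}(x_i)$. Norms of polynomials are taken under $\gamma$. We use Gaussian hypercontractivity [18]: a polynomial $q$ of degree at most $m$ satisfies $\|q\|_p\le(p-1)^{m/2}\|q\|_2$ for $p\ge2$.

The *moments of degree $\ell$* are the numbers $\mathbb E[yH_J(x)]$ with $|J|\le\ell$. There are at most $(d+1)^\ell$ of them. Clipping $H_J$ at $\pm B$ changes its moment by at most $1/B$. Hence one query of tolerance $B^{-2}$ estimates that moment to accuracy $2/B$.

Moments of accuracy $\iota$ determine $\mathbb E[yP(x)]$ to within $\iota(d+1)^{\ell/2}\|P\|_2$, simultaneously for all polynomials $P$ of degree at most $\ell$. We apply this only to products of at most four polynomials of unit norm. For these, hypercontractivity bounds the error by $\iota\,d^{O(\ell)}$.

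## 3 An Efficient Algorithm for Every Number of Rounds

**Theorem 1.** *Let $0<\eta<1/2$ and $r\ge1$, and put $M=(1+\eta\epsilon^{-1/r})\log(e/\beta)$. Algorithm 1 uses at most $r$ rounds and has cost and running time $d^{O(M)}\mathrm{poly}(1/\epsilon)$. It returns a halfspace at angle at most $\epsilon$ from the target, and hence with excess error at most $\epsilon$.*

Running time counts arithmetic operations. We may assume $r\le\lceil\log(1/\epsilon)\rceil$, since reducing $r$ to this value changes $M$ by a constant factor.

For a unit vector $w$ and $0<\sigma\le1$, let $S_{w,\sigma}=I-(1-\sigma)ww^\top$. The *localized distribution* $D_{w,\sigma}$ has marginal $\gamma$ and conditional label mean $g(S_{w,\sigma}x)$. It magnifies a band of width $\sigma$ around the boundary of $w$.

> **Algorithm 1: Learning in $r$ rounds**
>
> **Input:** $\eta$, $\epsilon$, $r$, and an SQ oracle for $D$.
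>
> **Parameters:** $\xi=\epsilon^{1/r}/10$; widths $\sigma_j=(6\xi)^j$; the degree $\ell$ and the accuracy specified by Lemma 4.
>
> 1. Let $w_0$ be any unit vector.
> 2. For $j=1,\dots,r$, with $w=w_{j-1}$ and $\sigma=\sigma_{j-1}$:
>    - (a) In one batch, estimate the moments of degree $\ell$ of $D_{w,\sigma}$.
>    - (b) Use Lemma 4 to compute a unit vector $\hat w$ within angle $\xi$ of the target of $D_{w,\sigma}$.
>    - (c) Let $w_j$ be the unit vector in the direction of $S_{w,\sigma}^{-1}\hat w$.
>
> **Output:** $w_r$.

**Overview of our analysis:** Under the Gaussian measure, a polynomial of degree $m$ can concentrate at distance about $\sqrt m$ from the origin, and it can resolve features of width about $1/\sqrt m$. It can therefore isolate a wedge of angle about $1/m$. Lemma 2 uses this to locate the target within angle $O(1/m)$.

For small $\eta$, it is enough that the wedge carries a share of the polynomial's weight somewhat larger than $\eta$. Lemma 3 uses this to improve the angle to $O(\eta/m)$. Its iterations reuse the same moments and need no further queries. Localization lets us repeat the gain in every round.

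### Proof of Theorem 1 and related lemmas

**Lemma 1.** *The distribution $D_{w,\sigma}$ is $\eta$-Massart, with target in the direction of $S_{w,\sigma}w^*$. A query to it of tolerance $\tau$ can be answered by one query to $D$ of tolerance $\sigma\tau$.*

*Proof.* Write $S=S_{w,\sigma}$. The first claim follows from (1) and $w^*\cdot Sx=Sw^*\cdot x$. For the second, a change of variables gives
$$\mathbb E_{D_{w,\sigma}}\varphi(x,y)=\frac1\sigma\,\mathbb E_D\!\left[e^{-(\sigma^{-2}-1)(w\cdot x)^2/2}\,\varphi(S^{-1}x,y)\right].$$
The expression in brackets lies in $[-1,1]$. ∎

The next two lemmas are proved in Appendices B and C.

**Lemma 2 (Initialization).** *For $0<\theta\le1$ there is $\ell=O(\log(e/\beta)/\theta)$ with the following property. From the moments of degree $\ell$, given to accuracy $\beta^3\theta^2d^{-O(\ell)}$, one can compute a unit vector within angle $\theta$ of $w^*$ in time $d^{O(\ell)}$.*

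**Lemma 3 (Refinement).** *There is an absolute constant $C\ge1$ with the following property. Let $m\ge1$ and $\eta\le1/(4C^2)$, and let $w$ be a unit vector with $e(w)\le1/(2Cm)$. From $w$ and the moments of degree $4m$, given to accuracy $\eta\,d^{-O(m)}$, one can compute in time $d^{O(m)}\mathrm{poly}(1/\eta)$ a unit vector $w'$ with*
$$e(w')\le e(w)/2+C\eta/m.$$

Together they describe what one round can achieve.

**Lemma 4.** *For $0<\xi\le1/10$ there is $\ell=O((1+\eta/\xi)\log(e/\beta))$ with the following property. From the moments of degree $\ell$, given to accuracy $\xi^2d^{-O(\ell)}$, one can compute a unit vector within angle $\xi$ of $w^*$ in time $d^{O(\ell)}\mathrm{poly}(1/\xi)$.*

*Proof.* Increasing $\eta$ preserves the Massart condition, so we may assume $\eta\ge\xi$. Powers of $1/\beta$ are absorbed in $d^{O(\ell)}$. If $\eta>1/(4C^2)$, apply Lemma 2 with $\theta=\xi$.

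Otherwise let $m=\lceil3C\eta/\xi\rceil$. Lemma 2 with $\theta=1/(4Cm)$ gives $w$ with $e(w)\le1/(2Cm)$. Lemma 3 preserves this bound, because $C\eta/m\le1/(4Cm)$. After $\lceil\log_2(1/\eta)\rceil$ applications of Lemma 3,
$$e(w)\le\frac{\eta}{2Cm}+\frac{2C\eta}m\le\frac{3C\eta}m\le\xi.$$
All steps use moments of degree $O(m)=O(\eta/\xi)$. ∎

**Proof of Theorem 1.** We show by induction that $e(w_j)\le\sigma_j$ for $j\ge1$. In the first round $\sigma_0=1$, so the localized distribution is $D$ itself. Thus $e(w_1)\le\tan\xi\le\sigma_1$.

In a later round, $w^*$ is in the direction of $w+t$, where $t\perp w$ and $\|t\|\le\sigma$. By Lemma 1, the localized target is in the direction of $w+t/\sigma$, at angle at most $\pi/4$ from $w$. So this target and $\hat w$ both lie in the spherical cap of radius $\pi/4+1/10$ around $w$.

On this cap, the map $v\mapsto v/(v\cdot w)$ is Lipschitz with respect to angle, with constant $\sec^2(\pi/4+1/10)<3$. Hence $\hat w$ is in the direction of $w+\tilde t$, where $\tilde t\perp w$ and $\|\tilde t-t/\sigma\|\le3\xi$. The vector $w_j$ is in the direction of $w+\sigma\tilde t$. By (2), $e(w_j)\le6\xi\sigma=\sigma_j$.

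In particular, $e(w_r)\le\epsilon$. The degree is $\ell=O(M)$, and every width used is at least $\mathrm{poly}(\epsilon)$ because $r\le\lceil\log(1/\epsilon)\rceil$. Lemmas 1 and 4 now give the bounds on cost and time. ∎

## 4 Fewer Rounds Do Not Work

We now show that the exponent in Theorem 1 is optimal. We assume $\eta\le1/4$, since a lower bound for $\eta=1/4$ also applies to larger noise rates.

**Theorem 2.** *Let $0<\eta\le1/4$, $r\ge1$ and $k=\lfloor d/(r+1)\rfloor\ge32$. Let $m$ be an integer with*
$$1\le m\le10^{-5}\,\eta\,\epsilon^{-1/r},\qquad\text{and put}\qquad\Lambda=\left(\frac{k}{m+1}\right)^{(m+1)/4}.$$
*If an $r$-round algorithm learns to excess error $\epsilon$ with $N$ queries of tolerance $\tau$, then $N/\tau^2\ge\Lambda^2/8$.*

**Proof idea** Let $\delta=\eta/(5000m)$. The target will be in the direction of
$$v_0+\delta v_1+\dots+\delta^rv_r$$
for random orthonormal vectors $v_i$. We construct label means $g_0,\dots,g_r$, where $g_i$ involves only $v_0,\dots,v_i$ and $g_r$ is the true one. The difference $g_{i+1}-g_i$ has no component of degree at most $m$ in the directions $v_i,v_{i+1}$, even after the earlier coordinates are fixed. A query chosen without knowledge of these two directions is unlikely to detect that difference. So round $j$ can be answered from $g_{j-1}$, and $v_r$ is still unknown at the end.

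To reuse the noise budget, we let $g_i$ deviate from random classification noise only slightly near its own decision boundary. The allowance grows with the distance from that boundary, measured in units of $\delta^i$. At the next level, almost every point is much farther from the boundary in the new units. The allowance gained in this way pays for hiding the next component.

### A class of distributions

Let $R=10\sqrt m$, and define the allowance function
$$\psi(s)=\frac{|s|}{|s|+R}.$$
The following inequality compares the allowance gained with the effect of moving the boundary. It holds under every polynomial weight and for every offset $b$.

**Lemma 5.** *Let $u,v$ be independent standard Gaussians and let $b\in\mathbb R$. Put $s=b+u$ and $s'=s/\delta+v$. Every polynomial $q(u,v)$ of degree at most $m$ satisfies*
$$\mathbb E\Big[|q|\big(\eta\psi(s)+2\cdot\mathbf 1\{\mathrm{sign}\,s\ne\mathrm{sign}\,s'\}\big)\Big]\le\eta\,\mathbb E\big[|q|\,\psi(s')\big].$$

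*Proof.* Assume $q\ne0$, and let $\nu$ be the probability measure proportional to $|q|\gamma$. Put $L=\max(1,|b|/(2R))$ and $\rho=\sqrt{u^2+v^2}$. Lemma 8 in Appendix A gives
$$\nu(\rho>LR)\le e^{-20L^2},\qquad\mathbb E_\nu|v|\le2R.$$
It also shows that, for almost every $v$, the conditional density of $u$ under $\nu$ is at most $\min(2\sqrt m,\,6R\sqrt m/|u|)$.

*The probability of a sign change.* For every $t\ge0$,
$$\nu(|s|\le t\mid v)\le12t\sqrt m/L. \tag{3}$$
If $L=1$, this follows from the first density bound. If $L>1$ and $t\le LR$, then $|s|\le t$ forces $|u|\ge LR$, where the density is at most $6\sqrt m/L$. If $t>LR$, the right side of (3) exceeds one.

A sign change requires $|s|\le\delta|v|$. By (3),
$$2\,\nu(\mathrm{sign}\,s\ne\mathrm{sign}\,s')\le\frac{24\delta\sqrt m\cdot2R}{L}=\frac{480\,\delta m}L=\frac{0.096\,\eta}L. \tag{4}$$

*The allowance gained.* Let $E$ be the event that $\rho\le LR$ and $|s|\ge10\delta LR$. If $L>1$, the first condition gives $|s|\ge LR$, and so implies the second. If $L=1$, the second fails with probability at most $20\delta R\cdot2\sqrt m=400\delta m\le0.02$. In both cases $\nu(E^c)\le0.03/L$.

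On $E$ we have $|s|\le3LR$ and $|s'|\ge9LR$. Therefore
$$\psi(s')-\psi(s)\ge\frac{6L}{(9L+1)(3L+1)}\ge\frac{0.15}L.$$
Outside $E$ the difference is at least $-1$. Thus
$$\mathbb E_\nu[\psi(s')-\psi(s)]\ge\frac{0.15\cdot0.97-0.03}L\ge\frac{0.11}L.$$
Multiplying by $\eta$ and comparing with (4) proves the lemma. ∎

Let $z_0,\dots,z_r$ be independent standard Gaussians. Define $s_{-1}=0$ and $s_i=s_{i-1}/\delta+z_i$, so that $\delta^is_i=z_0+\delta z_1+\dots+\delta^iz_i$.

**Lemma 6.** *There are measurable functions $g_i(z_0,\dots,z_i)$, for $0\le i\le r$, such that:*

1. *$|g_i-a\,\mathrm{sign}\,s_i|\le\eta\,\psi(s_i)$;*
2. *for $i<r$, we have $\mathbb E[(g_{i+1}-g_i)H_J(z)]=0$ whenever $J_i+J_{i+1}\le m$.*

*Proof.* Take $g_0=a\,\mathrm{sign}\,s_0$, and suppose that $g_i$ has been constructed. Let $\mathcal Q$ be the space of polynomials of degree at most $m$ in $(z_i,z_{i+1})$ whose coefficients are bounded measurable functions of $z_0,\dots,z_{i-1}$. Let $W=\eta\psi(s_{i+1})$, which is positive almost everywhere. Define a linear functional on $\mathcal Q$ by
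$$T(Q)=\mathbb E\big[Q\,(g_i-a\,\mathrm{sign}\,s_{i+1})\big].$$
By property 1 for $g_i$,
$$|T(Q)|\le\mathbb E\Big[|Q|\big(\eta\psi(s_i)+2\cdot\mathbf 1\{\mathrm{sign}\,s_i\ne\mathrm{sign}\,s_{i+1}\}\big)\Big]\le\mathbb E[|Q|W].$$
The second inequality is Lemma 5, applied conditionally on $z_0,\dots,z_{i-1}$, with $b=s_{i-1}/\delta$, $u=z_i$ and $v=z_{i+1}$.

By the Hahn–Banach theorem, $T$ extends to a functional of norm at most one on $L^1(\mathbb R^{i+2},W\gamma)$. Hence there is a measurable function $\chi(z_0,\dots,z_{i+1})$ with $|\chi|\le1$ and $T(Q)=\mathbb E[Q\chi W]$ for all $Q\in\mathcal Q$. Set
$$g_{i+1}=a\,\mathrm{sign}\,s_{i+1}+\chi W.$$

Property 1 holds by construction. Also $\mathbb E[Q(g_{i+1}-g_i)]=0$ for all $Q\in\mathcal Q$. So, conditionally on almost every $z_0,\dots,z_{i-1}$, the difference $g_{i+1}-g_i$ is orthogonal to all polynomials of degree at most $m$ in $(z_i,z_{i+1})$. Since it does not depend on later coordinates, property 2 follows. ∎

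Choose $r+1$ disjoint blocks of $k$ coordinates. Let $v_i$ be zero outside block $i$ and have independent uniform entries $\pm1/\sqrt k$ inside it. Write $V=(v_0,\dots,v_r)$.

Let $D_i$ be the distribution with marginal $\gamma$ and label mean $g_i(v_0\cdot x,\dots,v_i\cdot x)$. This is well defined because $|g_i|\le a+\eta=1$, and it depends only on $v_0,\dots,v_i$. By (1), $D_r$ is $\eta$-Massart with target in the direction of $\sum_i\delta^iv_i$. It is our hard instance.

### Proof of Theorem 2

**Lemma 7.** *Let $1\le j\le r$. Fix $v_0,\dots,v_{j-2}$ and a query $\varphi$. Over the choice of $v_{j-1},\dots,v_r$,*
$$\mathbb E\big(\mathbb E_{D_r}\varphi-\mathbb E_{D_{j-1}}\varphi\big)^2\le4/\Lambda^2.$$

*Proof.* Let $G=g_r-g_{j-1}$, with Hermite coefficients $\hat G(J)$. Then $\sum_J\hat G(J)^2\le4$. Writing $G$ as a telescoping sum and using Lemma 6, we see that $\hat G(J)=0$ unless $J_{j-1}+\dots+J_r\ge m+1$.

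Put $G_V(x)=G(v_0\cdot x,\dots,v_r\cdot x)$ and $\bar\varphi(x)=(\varphi(x,1)-\varphi(x,-1))/2$. The difference in the statement equals $\langle\bar\varphi,G_V\rangle$ in $L^2(\gamma)$, and $\|\bar\varphi\|_2\le1$. Let $V'$ be obtained by independently resampling $v_{j-1},\dots,v_r$. By Cauchy–Schwarz,
$$\mathbb E\langle\bar\varphi,G_V\rangle^2=\big\langle\bar\varphi\otimes\bar\varphi,\ \mathbb E[G_V\otimes G_V]\big\rangle\le\big(\mathbb E\langle G_V,G_{V'}\rangle^2\big)^{1/2}. \tag{5}$$

Let $c_i=v_i\cdot v_i'$. Standard Gaussians $X,X'$ with correlation $c$ satisfy $\mathbb E[h_n(X)h_{n'}(X')]=c^n\mathbf 1\{n=n'\}$. Since the blocks are disjoint,
$$\langle G_V,G_{V'}\rangle=\sum_J\hat G(J)^2\prod_{i\ge j-1}c_i^{J_i}.$$
The $c_i$ in this product are independent, and each is an average of $k$ uniform signs. Hence $\mathbb E c_i^{2n}\le(2n-1)!!/k^n\le(n/k)^n$ for $n\ge1$.

Since $|c_i|\le1$, we may lower the exponents in any nonzero term until they sum to $m+1$. This gives
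$$\mathbb E\prod_{i\ge j-1}c_i^{2J_i}\le\left(\frac{m+1}k\right)^{m+1}=\Lambda^{-4}.$$
By Minkowski's inequality, the right side of (5) is at most $4\Lambda^{-2}$. ∎

We next bound the success probability of a classifier $f$ chosen without knowledge of $v_r$. Fix $v_0,\dots,v_{r-1}$ and $f$. We claim that
$$\Pr_{v_r}[f\text{ has excess error at most }\epsilon\text{ on }D_r]<1/6. \tag{6}$$

The bound on $m$ gives $\delta\ge20\epsilon^{1/r}$, so $\delta^r\ge20\epsilon$. Also $\|\sum_i\delta^iv_i\|\le1.01$. If $v_r\cdot v_r'\le1/2$, the two corresponding unit targets are at distance at least $\delta^r/1.01$. Their halfspaces therefore disagree with probability at least $\delta^r/4\ge5\epsilon$.

Since $\beta\ge1/2$, a successful classifier disagrees with its target with probability at most $2\epsilon$. Thus $f$ cannot succeed for both $v_r$ and $v_r'$. If $p$ is the probability in (6), Hoeffding's inequality gives $p^2\le\Pr[v_r\cdot v_r'>1/2]\le e^{-k/8}$. So $p\le e^{-2}<1/6$.

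Now draw $V$ at random. In the *ideal run* of the algorithm, answer each query $\varphi$ of round $j$ by $\mathbb E_{D_{j-1}}\varphi$. By induction, the queries of round $j$ depend only on the coins and on $v_0,\dots,v_{j-2}$. The output depends only on the coins and on $v_0,\dots,v_{r-1}$. By (6), the ideal run succeeds with probability less than $1/6$.

Consider the valid oracle for $D_r$ that gives the ideal answer when it is within $\tau$ of the truth, and gives the true expectation otherwise. By Lemma 7, Markov's inequality and a union bound, the run with this oracle differs from the ideal run with probability at most $4N/(\tau\Lambda)^2$. Success with probability $2/3$ therefore requires $4N/(\tau\Lambda)^2\ge1/2$. ∎

**Corollary 1.** *Let $0<\eta\le1/4$.*

*(a) Put $\mu=\eta\epsilon^{-1/r}$. If $\mu\ge10^5$ and $d\ge(4r\mu)^2$, the optimal $r$-round cost lies between $d^{\Omega(\mu)}$ and $d^{O(\mu)}\mathrm{poly}(1/\epsilon)$. If $\mu<10^5$, it is at most $\mathrm{poly}(d/\epsilon)$.*

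*(b) For every $A\ge1$ there is $C_A$ such that the following holds for large $d$ and $d^{-A}\le\epsilon\le\eta$. Cost $d^A$ requires at least $\log(1/\epsilon)/\log(C_A/\eta)$ rounds, while $\lceil\log(1/\epsilon)/\log(1/\eta)\rceil$ rounds suffice for polynomial cost and time.*

*(c) Fix $r$, and let $\eta=d^{-r}$ and $\epsilon=d^{-r(r+1)}$. Then $r+1$ rounds suffice for cost $\mathrm{poly}(d)$, while $r$ rounds require cost $e^{\Omega(d)}$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds, note that the cube of the cost is at least $N/\tau^2$.

For (a), take $m=\lfloor10^{-5}\mu\rfloor$. Then $k/(m+1)\ge d/(4r\mu)\ge\sqrt d$.

For (b), take $m=\lceil8A\rceil$ and $C_A=10^5m$. With fewer rounds than stated, $\eta\epsilon^{-1/r}>C_A$ and $r\le A\log d$. So Theorem 2 applies, with $\Lambda^2=d^{(m+1)/2-o(1)}>8d^{3A}$.

For (c), we have $\eta\epsilon^{-1/(r+1)}=1$ and $\eta\epsilon^{-1/r}=d$. Take $m=\lfloor10^{-5}k\rfloor$. ∎

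The bounds on rounds and cost also hold for the uniform distribution on the sphere or the ball. Replacing $\|x\|$ by an independent radius converts any one of these marginals into any other. It preserves the target, the Massart condition, and the disagreement probability of two halfspaces. A query to the converted distribution, averaged over the new radius, is a query to the original one.

## 5 Private and Low-Communication Protocols

Suppose that $n$ users each hold an independent example. In each of $r$ rounds they simultaneously send messages from a countable alphabet. A message may depend on the user's example and private coins, on public coins, and on all earlier messages. The output is computed from the transcript.

Fix the public coins and a user. For a partial transcript $\Pi$, let $P(\Pi\mid\zeta)$ be the probability that this user sends her messages in $\Pi$, when she holds the example $\zeta$ and is shown the other messages in $\Pi$. The protocol is *$\alpha$-locally private* if $P(\Pi\mid\zeta)\le e^\alpha P(\Pi\mid\zeta')$ always holds. A user may speak in every round.

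**Theorem 3.** *Under the assumptions of Theorem 2, suppose that an $r$-round protocol learns to excess error $\epsilon$ with probability $2/3$.*

1. *If it is $\alpha$-locally private, then $n\ge\Lambda/(4re^{4\alpha})$.*
2. *If each user speaks once and sends a string of $b$ bits, then $n\ge\Lambda/2^{b+1}$.*

*Conversely, for $0<\alpha\le1$, there is an $\alpha$-locally private $r$-round protocol with $d^{O(1+\eta\epsilon^{-1/r})}\mathrm{poly}(1/\epsilon)/\alpha^2$ users, each of whom sends one bit.*

*Proof.* For part 1, fix a reference example $\zeta_0$ and put $F_\Pi(\zeta)=P(\Pi\mid\zeta)/P(\Pi\mid\zeta_0)$. For any transcript that can occur, this lies in $[e^{-\alpha},e^\alpha]$.

Given the transcript $\Pi$ of the first $j-1$ rounds, the users' next messages are independent. Under a distribution $D$, our user sends the message $o$ with probability
$$p_D(o\mid\Pi)=\frac{P(\Pi,o\mid\zeta_0)}{P(\Pi\mid\zeta_0)}\cdot\frac{\mathbb E_DF_{\Pi,o}}{\mathbb E_DF_\Pi}. \tag{7}$$
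The first factor is a probability distribution on $o$ that does not depend on $D$.

Define an ideal run by drawing the messages of round $j$ from $p_{D_{j-1}}(\cdot\mid\Pi)$. In this run, $\Pi$ together with $v_0,\dots,v_{j-2}$ is independent of $v_{j-1},\dots,v_r$. Lemma 7 therefore applies to the queries $e^{-\alpha}F_\Pi$ and $e^{-\alpha}F_{\Pi,o}$. Replacing $D_{j-1}$ by $D_r$ changes each of the two expectations in (7) by at most $2e^\alpha/\Lambda$ on average.

For $A,A',B,B'\in[e^{-\alpha},e^\alpha]$,
$$|A/B-A'/B'|\le e^\alpha|A-A'|+e^{3\alpha}|B-B'|.$$
Hence the expected total variation distance between the real and ideal laws of one message is at most $2e^{4\alpha}/\Lambda$. Coupling the runs message by message, they differ with probability at most $2nre^{4\alpha}/\Lambda$. By (6), this probability must be at least $1/2$.

For part 2, the probability of each of the $2^b$ messages of a new user is the expectation of a query. By Lemma 7, each user contributes at most $2^b/\Lambda$ to the same coupling bound.

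For the converse, answer each query $\varphi$ of Algorithm 1 with $O(\log(2N)/(\alpha\tau)^2)$ new users. Each sends a random sign with mean $\tanh(\alpha/2)\,\varphi(x,y)$, which is $\alpha$-locally private. By Hoeffding's inequality, all the rescaled averages are within $\tau$ of their expectations with probability at least $2/3$. ∎

Thus, for constant $\alpha$, the conclusions of Corollary 1 hold with the number of users in place of the cost.

## 6 Conclusions

For Gaussian halfspaces with Massart noise bounded away from $1/2$, we have determined the trade-off between rounds and cost, up to constants in the exponent and a polynomial factor. Localization attains this trade-off when each round is paired with a suitable moment estimator.

Our lower bounds concern learners that access the data through statistical queries, private messages or short messages. They do not restrict a learner that holds the whole sample. As $\eta$ approaches $1/2$, our two exponents differ by a factor $\log(1/(1-2\eta))$, and we leave this gap open.

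## A Probability Lemmas for the Gaussian Distribution

These are standard types of estimates for weighted polynomials. We include proofs to fix the constants.

**Lemma 8.** *Let $m\ge1$ and $R=10\sqrt m$. Let $q\ne0$ be a polynomial of degree at most $m$ in one or two variables, and let $\nu$ be the probability measure proportional to $|q|\gamma$.*

*(a) For $L\ge1$, $\nu(\|x\|>LR)\le e^{-20L^2}$. Also $\mathbb E_\nu\|x\|\le2R$.*

*(b) In one variable, the density of $\nu$ at $u$ is at most $\min(2\sqrt m,\,6R\sqrt m/|u|)$.*

*Proof.* Hölder's inequality gives $\|q\|_2\le\|q\|_1^{1/3}\|q\|_4^{2/3}$. With hypercontractivity, this yields $\|q\|_2\le3^m\|q\|_1$. In one or two dimensions, $\gamma(\|x\|>t)\le e^{-t^2/2}$. By Cauchy–Schwarz,
$$\nu(\|x\|>LR)\le3^me^{-25mL^2}\le e^{-20L^2}.$$
Integrating this tail completes (a).

For (b), use norms with respect to Lebesgue measure, and let $F(u)=q(u)e^{-u^2/2}$. This function is a combination of eigenfunctions of $-\partial_u^2+u^2$ with eigenvalues at most $2m+1$. Hence $\|F'\|_2\le\sqrt{2m+1}\,\|F\|_2$, and
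$$\|F\|_\infty^2\le\|F\|_2\|F'\|_2\le\sqrt{2m+1}\,\|F\|_2^2\le\sqrt{2m+1}\,\|F\|_\infty\|F\|_1.$$
The density of $\nu$ is $|F|/\|F\|_1$, so the first bound follows. The same argument applied to $uF(u)$, together with (a), gives
$$\|uF\|_\infty\le\sqrt{2m+3}\cdot2R\,\|F\|_1\le6R\sqrt m\,\|F\|_1.\qquad∎$$

**Lemma 9.** *For $m\ge1$ there is an even polynomial $K$ of degree at most $m$ such that $\kappa(u)=K(u)^2\gamma(u)$ is a probability density with $\kappa(0)=\Omega(\sqrt m)$ and $|\kappa'|\le10m$.*

*Proof.* Let $Z=\sum_{j\le m}h_j(0)^2$ and $K(u)=Z^{-1/2}\sum_{j\le m}h_j(0)h_j(u)$. The odd terms vanish, and $h_{2j}(0)^2=\binom{2j}j4^{-j}=\Theta((j+1)^{-1/2})$. So $K$ is even, $\|K\|_2=1$, and $\kappa(0)=Z/\sqrt{2\pi}=\Omega(\sqrt m)$.

Let $F=K\sqrt\gamma$, and again use Lebesgue norms. The identity
$$(h_j\sqrt\gamma)'=\tfrac12\big(\sqrt j\,h_{j-1}-\sqrt{j+1}\,h_{j+1}\big)\sqrt\gamma$$
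gives $\|F'\|_2\le\sqrt{m+1}$ and $\|F''\|_2\le m+2$. Since $\kappa=F^2$ and $\|F\|_2=1$,
$$\|\kappa'\|_\infty\le\|\kappa''\|_1\le2\|F'\|_2^2+2\|F''\|_2\le4m+6\le10m.\qquad∎$$

## B Initialization

**Proof of Lemma 2.** Let $n=\lceil16/\theta\rceil$, and let $p$ be the least integer with $12^p\ge68/\beta$. Then $p\ge2$ and $2^p\le7/\beta$. Put $\ell_0=(n-1)p$ and $\lambda=\beta^2\theta^2/1500$.

Let $A(w)$ be the quadratic form
$$q\mapsto\mathbb E[y\,(w\cdot x)\,q(x)^2]$$
on polynomials of degree at most $\ell_0$, with the $L^2(\gamma)$ inner product. It is linear in $w$ and is determined by the moments of degree $\ell=2\ell_0+1$. The Massart condition gives $A(w^*)\succeq0$.

*Claim. If a unit vector $w$ is at angle $\vartheta\ge\theta$ from $w^*$, then $A(w)$ has an eigenvalue at most $-\lambda$.*

Choose polar coordinates $(\rho,\omega)$ in a plane containing both vectors, so that
$$w^*\cdot x=\rho\sin(\omega+\vartheta/2),\qquad w\cdot x=\rho\sin(\omega-\vartheta/2).$$
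Up to a null set, the two signs disagree exactly when $|\sin\omega|<\sin(\vartheta/2)$. In that region, $g(x)(w\cdot x)\le-\beta|w\cdot x|$. Elsewhere, $g(x)(w\cdot x)\le|w\cdot x|\le2\rho|\sin\omega|$.

Let $U(\omega)=\sin(n\omega)/(n\sin\omega)$, so that $|U|\le1$. This is a polynomial in $\cos\omega$ with the degree and parity of $n-1$. Hence $q=(\rho^{n-1}U(\omega))^p$ is a homogeneous polynomial of degree $\ell_0$ in $x$. Using the independence of $\rho$ and $\omega$, and the $\pi$-periodicity of the bounds above,
$$\mathbb E[y(w\cdot x)q^2]\le\frac{\mathbb E\rho^{2\ell_0+1}}\pi\,(I_{\rm out}-\beta I_{\rm in}),$$
where
$$I_{\rm out}=\int_{\vartheta/2\le|\omega|\le\pi/2}2|\sin\omega|\,U^{2p}\,d\omega,\qquad I_{\rm in}=\int_{|\omega|<\vartheta/2}|\sin(\omega-\vartheta/2)|\,U^{2p}\,d\omega.$$

Since $|U|\le1/(n|\sin\omega|)$, and $\sin\omega\ge2\omega/\pi$ on $[0,\pi/2]$,
$$I_{\rm out}\le4n^{-2p}\int_{\theta/2}^\infty(2\omega/\pi)^{1-2p}\,d\omega\le\theta^2\left(\frac\pi{n\theta}\right)^{2p}\le\theta^2\,25^{-p}.$$
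For $|\omega|\le1/n\le\theta/16$, we have $U^2\ge\sin^21\ge1/2$ and $|\sin(\omega-\vartheta/2)|\ge\theta/4$. As $n\le17/\theta$, this gives $I_{\rm in}\ge\theta^22^{-p}/34$. By the choice of $p$, $I_{\rm out}\le\beta I_{\rm in}/2$.

Finally, $\mathbb E\rho^{2\ell_0+1}\ge\mathbb E\rho\cdot\mathbb E\rho^{2\ell_0}\ge\mathbb Eq^2$. Therefore
$$\frac{\mathbb E[y(w\cdot x)q^2]}{\mathbb Eq^2}\le-\frac{\beta\theta^22^{-p}}{68\pi}\le-\lambda,$$
which proves the claim.

Now let $c=\mathbb E[yx]$. Then $\|c\|\le1$ and $c\cdot w^*\ge\beta\sqrt{2/\pi}$. The moment estimates give $\hat c$ with $\|\hat c-c\|\le\beta/10$. They also give a linear map $\hat A$ with $\|\hat A(w)-A(w)\|\le\beta\lambda/32$ in operator norm, for all $\|w\|\le1$. Consider the convex constraints
$$\|w\|\le1,\qquad\hat c\cdot w\ge\beta/2,\qquad\hat A(w)\succeq-(\beta\lambda/16)I.$$
They hold at every point of the unit ball within distance $\beta\lambda\,d^{-O(\ell)}$ of $w^*$. So the ellipsoid method finds a feasible $w$ in time $d^{O(\ell)}$.

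Any feasible $w$ has $\|w\|\ge\beta/4$, and hence $A(w/\|w\|)\succeq-(3\lambda/8)I$. By the claim, $w/\|w\|$ is within angle $\theta$ of $w^*$. ∎

## C Refinement

**Proof of Lemma 3.** Write $x=uw+z$ with $z\perp w$. Let $w^*$ be in the direction of $w+t$, where $t\perp w$ and $\|t\|=e(w)$. Take $K$ and $\kappa$ from Lemma 9. Since $\kappa$ is even,
$$\int\kappa(u)\,\mathrm{sign}(u+t\cdot z)\,du=2\int_0^{t\cdot z}\kappa(u)\,du.$$
Put $b=2a\kappa(0)=\Omega(\sqrt m)$. By (1) and $|\kappa'|\le10m$,
$$\big|\mathbb E[yK(u)^2\mid z]-b\,(t\cdot z)\big|\le\eta+10m\,(t\cdot z)^2. \tag{8}$$

On polynomials $q(z)$ of degree at most $m$, define the quadratic forms
$$\Gamma:q\mapsto\mathbb E[yK(u)^2q(z)^2],\qquad X(s):q\mapsto\mathbb E[(s\cdot z)q(z)^2]\quad(s\perp w).$$
We need two consequences of the recurrence $xh_j(x)=\sqrt{j+1}\,h_{j+1}(x)+\sqrt j\,h_{j-1}(x)$.

First, $\mathbb E[(t\cdot z)^2q^2]\le4(m+1)\|t\|^2\,\mathbb Eq^2$. With (8), this gives the operator norm bound
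$$\|\Gamma-bX(t)\|\le\eta+80m^2\|t\|^2.$$
Second, testing $X(s)$ on $(h_{m-1}+h_m)/\sqrt2$, as a function of $s\cdot z/\|s\|$, gives
$$\|X(s)\|\ge\sqrt m\,\|s\|.$$

The moment estimates give $\hat\Gamma$ with $\|\hat\Gamma-\Gamma\|\le\eta$. Use the ellipsoid method to minimize the convex function $\|\hat\Gamma-bX(s)\|$ over $s\perp w$ with $\|s\|\le1$, to additive error $\eta$. Call the result $\hat t$. Since $t$ is feasible and $X$ is linear,
$$b\sqrt m\,\|\hat t-t\|\le\|\hat\Gamma-bX(\hat t)\|+\|\hat\Gamma-bX(t)\|\le5\eta+160m^2\|t\|^2.$$
As $b\sqrt m=\Omega(m)$, there is an absolute constant $C\ge1$ such that
$$\|\hat t-t\|\le\frac C2\left(\frac\eta m+m\|t\|^2\right).$$
Under the assumptions of the lemma, this is at most $1/2$. Let $w'$ be the unit vector in the direction of $w+\hat t$. By (2) and $\|t\|\le1/(2Cm)$,
$$e(w')\le C\eta/m+Cm\|t\|^2\le C\eta/m+e(w)/2.\qquad∎$$
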